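# Dynamic Category Pricing Under the Weak Axiom Alone: Income Effects and the Cost of a Fine Price Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer prices $n$ substitute products, each on a grid of $K$ prices, and sees which product each of $T$ consumers buys. It knows only that every consumer satisfies the weak axiom of revealed preference (WARP). Income effects and heterogeneity are unrestricted. We determine how much this one assumption is worth. A policy that combines bandit experiments with partial identification has regret $\tilde O(K^{1/4}T^{3/4})$ for every fixed $n$. Both exponents are optimal as $n$ grows: every policy has worst-case regret at least $K^{1/4}T^{3/4-8/n}$ when $T^{11/n}\le K\le T$. On finer grids the minimax regret is $T^{1-2/(n+\Theta(1))}$, up to logarithmic factors. WARP therefore removes the curse of dimensionality on coarse grids, but only halves the dimension on fine ones. We also show that a firm that never posts dominated prices can lose almost all of the benefit.

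## 1 Introduction

### 1.1 Overview

A category manager with five products and a hundred price points for each must choose among ten billion price vectors. A multi-armed bandit (MAB) experiment that treats every vector as a separate arm cannot try them all. She needs an assumption that lets sales at one vector inform her about others, and it must be credible in every category that she sells.

For a single product, Misra, Schwartz and Abernethy [2017] propose such an assumption: each consumer satisfies WARP. Together with consumer segments, it gives bounds on the demand curve. Their UCB-PI algorithm stops testing prices that these bounds show to be dominated. Their regret analysis does not quantify the gain from the bounds, and they leave categories of several products to future research.

With one product, WARP amounts to writing utility as valuation minus price. With several products it is much weaker. A shopper may choose brand A when both brands cost \$2 and brand B when both cost \$5. This is consistent with WARP, but no fixed valuations make both choices strictly optimal. We refer to all such departures as *income effects*.

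This paper asks what regret a firm can guarantee when WARP is its only assumption about demand.

### 1.2 Contributions

Let $R_n(K,T)$ be the minimax regret and let $s=\lceil n/2\rceil$. For fixed $n\ge3$ and large $T$, we prove the following bounds.

| Price grid | Lower bound | Upper bound |
|---|---|---|
| $T^{11/n}\le K\le T$ | $K^{1/4}T^{3/4-8/n}$ | $\tilde O(K^{1/4}T^{3/4})$ |
| $K\ge T$ | $\Omega(T^{1-1/(s+1)})$ | $\tilde O(T^{1-1/(s+4)})$ |

In both rows the generic MAB guarantee, $\tilde O(\sqrt{K^nT})$, is vacuous. If $K=\lceil T^\kappa\rceil$ for a fixed $\kappa>0$, the minimax regret exponent converges, as $n\to\infty$, to

$$\min\Big\{\frac{3+\kappa}{4},\,1\Big\}.$$

The main technical contribution is the lower bound. One might expect a firm to be able to ignore most points of a fine grid, as it can with one product. We show that income effects can tie prices together so that polynomially many points each need their own experiment.

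We also show that discarding dominated prices, the principle behind UCB-PI, does not carry over to categories.

### 1.3 Related Literature

#### 1.3.1 Literature on Pricing

Kleinberg and Leighton [2003] established the rate $T^{2/3}$ for one product with arbitrary valuations. Besbes and Zeevi [2012] study several products with nonparametric Lipschitz demand, and their exponent tends to one as the number of products grows. The same is true of the general Lipschitz bandit rate $T^{(n+1)/(n+2)}$ [Kleinberg et al., 2019].

Rusmevichientong et al. [2006] and Farias et al. [2013] use preference lists for offline pricing and revenue prediction. Bhattacharya [2015] studies identification in discrete choice with unrestricted income effects. Recovering preference probabilities by inclusion and exclusion goes back to Block and Marschak [1960].

#### 1.3.2 Literature on Multi-Armed Bandits

The closest work is Castiglioni et al. [2026a]. They learn a multivariate distribution function on a grid, to accuracy $\varepsilon$, from $\tilde O(\varepsilon^{-3})$ one-bit queries. This gives $\tilde O(T^{3/4})$ regret in markets where a trade requires every agent to accept. Castiglioni et al. [2026b] improve the rate in two dimensions.

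Our first policy uses their idea that only a few boxes can carry substantial probability. For i.i.d. consumers, their estimator combined with our Lemma 1 would also give the rate in Theorem 1. Our policy covers arbitrary sequences of consumers. It does so by combining exponential weights [Auer et al., 2002] with a search like that for hierarchical heavy hitters [Cormode et al., 2004]. Their bounds depend only logarithmically on the grid, whereas we prove that a polynomial dependence is necessary under WARP.

Our lower bound borrows the sparse-grid decomposition of Smolyak [1963]. Costly exploration also drives the $T^{3/4}$ lower bound of Cesa-Bianchi et al. [2023] for bilateral trade. Lattimore and Szepesvári [2017] show that playing clearly suboptimal arms can be necessary in linear bandits.

## 2 Dynamic Multi-Period Category Pricing

### 2.1 Model setup and maintained assumptions

There are $n\ge2$ products with zero marginal cost. Each is priced on the grid $\mathcal P=\{1/K,2/K,\dots,1\}$, where $K\ge2$. Option $0$ is no purchase, and $p_0=0$.

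A consumer is a choice rule $\chi:\mathcal P^n\to\{0,\dots,n\}$. She can always pay more than the posted price, so WARP reads

$$\chi(p)=i,\quad \chi(p')=j,\quad p'_i\le p_i,\quad p'_j\ge p_j\quad\Longrightarrow\quad i=j. \tag{W}$$

In words, she never moves from $i$ to $j$ when $i$ has become no more expensive and $j$ no cheaper. Condition (W) holds for anyone who maximizes decreasing utilities $U_i(p_i)$ with a fixed tie-breaking order. We do not assume that such utilities exist.

### 2.2 Overview of multi-armed bandit pricing

In round $t$ the firm posts $p^t\in\mathcal P^n$. A new consumer $\chi_t$ is drawn independently from an unknown population $\mu$, and the firm observes $\chi_t(p^t)$. Let $r_t(p)=p_{\chi_t(p)}$ and $\pi_\mu(p)=\mathbb E\,r_t(p)$. The horizon $T$ is known, and

$$R_n(K,T)=\inf_{\text{policies}}\ \sup_\mu\ \Big(T\max_p\pi_\mu(p)-\mathbb E\sum_{t=1}^T\pi_\mu(p^t)\Big).$$

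Constants may depend on $n$. The notation $\tilde O$ also hides a factor $(\log KT)^{O(n)}$.

### 2.3 Learning demand from price experiments

**Lemma 1.** *Let $\chi$ satisfy (W).*

*(a) Fix an option $i$ and its price $y$. The set of prices $p_{-i}$ of the other products at which she chooses $i$ is either empty or of the form $\{p_{-i}\ge\theta(i,y)\}$.*

*(b) If only the price of product $j$ is lowered, she either keeps her choice or switches to $j$.*

*Proof.* (a) Suppose the set is nonempty, and let $\theta$ be its coordinatewise minimum. Take $p'$ with $p'_i=y$ and $p'_{-i}\ge\theta$, and suppose $\chi(p')=j\ne i$. Some $p$ in the set has $p_j\le p'_j$, and any member will do if $j=0$. This contradicts (W).

(b) If her new choice is not $j$, its price is unchanged. The price of her old choice has not risen, so (W) says that the two choices coincide. ∎

We call $\theta(i,y)$ her *threshold vector*. For each own price, the demand for a product is thus a distribution function in the prices of its rivals.

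Index the prices by $1,\dots,K$, and put $h=\lceil\log_2K\rceil$ and $S=(h+1)^{n-1}$. A *cell* $e=(i,y,B)$ consists of a product $i$, a price $y$, and a box $B$ whose $n-1$ sides are dyadic subintervals of $\{1,\dots,2^h\}$. Let $x_t(e)=1$ if consumer $t$'s vector $\theta(i,y)$ exists and lies in $B$, and let $x_t(e)=0$ otherwise. Cells have three properties.

1. **Sparsity.** A consumer lies in at most $nKS$ cells, because there are $S$ box shapes.

2. **Decomposition.** An initial interval is a disjoint union of at most $h+1$ dyadic intervals. Each $p$ therefore has a known set $\mathcal C(p)$ of at most $nS$ cells with $r_t(p)=\sum_{e\in\mathcal C(p)}y_e\,x_t(e)$.

3. **Observability.** Inclusion and exclusion over the corners of $B$ gives
$$x_t(e)=\sum_{v=1}^{2^{n-1}}s_{ev}\,\mathbf 1\{\chi_t(p^{ev})=i_e\},$$
with known vectors $p^{ev}$ and signs $s_{ev}\in\{0,\pm1\}$. A corner with an index $0$ has sign zero, and an index above $K$ is read as $K$.

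The $nK$ cells whose box is the whole range are the *roots*. The *parent* of any other cell is obtained by doubling its first side that is not the whole range. A cell has at most $2n$ children and at most $nh$ ancestors.

## 3 Exponential weights with partially identified demand (EW-PI)

The policy tracks a set $\mathcal A_t$ of active cells, which starts as the roots. Omitting the other cells gives a lower bound on profit,

$$r_t^-(p)=\sum_{e\in\mathcal C(p)\cap\mathcal A_t}y_e\,x_t(e)\le r_t(p).$$

The policy optimizes this bound, and tightens it wherever it finds many consumers.

Given $\varepsilon\in(0,1]$, set $M=5n^2KS/\varepsilon$, $V=2^{n-1}M/\varepsilon$ and $\eta=\varepsilon/V$. Each round proceeds as follows.

1. **Test.** Select at most one pair $(e,v)$ with $e\in\mathcal A_t$, each with probability $1/V$. If a pair is selected, post $p^{ev}$ and set $\hat x_t(e)=Vs_{ev}\mathbf 1\{\chi_t(p^{ev})=i_e\}$. All other estimates in this round are zero.

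2. **Earn.** If no pair is selected, draw the price from $w_t(p)\propto\exp\big(\eta\sum_{\tau<t}\hat r_\tau(p)\big)$, where $\hat r_\tau(p)=\sum_{e\in\mathcal C(p)}y_e\hat x_\tau(e)$.

3. **Refine.** When $\sum_{\tau\le t}\hat x_\tau(e)$ first reaches $\varepsilon T$, *split* $e$ by activating its children, unless this would give more than $M$ active cells. Cells are never deactivated.

### 3.1 Theoretical performance

**Theorem 1.** *Fix any $K$-point grid in $[0,1]$. With $\varepsilon$ chosen from $n,K,T$, EW-PI satisfies, for every sequence of consumers obeying (W),*

$$\max_p\sum_t r_t(p)-\mathbb E\sum_t r_t(p^t)=\tilde O(K^{1/4}T^{3/4}).$$

*In particular, $R_n(K,T)=\tilde O(K^{1/4}T^{3/4})$.*

About $K/\varepsilon$ cells matter, and each needs about $\varepsilon^{-2}$ observations. Balancing this cost against $\varepsilon T$ gives the rate. The proof is in Appendix A1.

If prices are continuous and expected profit is Lipschitz, a grid with $K=\lceil T^{1/5}\rceil$ gives regret $\tilde O(T^{4/5})$. This improves on the Lipschitz bandit rate for every $n\ge4$.

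### 3.2 The algorithm on fine grids

When $K\ge T$, Theorem 1 says nothing. The firm can then learn a smaller grid first and run EW-PI on it.

**Theorem 2.** *For every $K$, $R_n(K,T)=\tilde O(T^{1-1/(s+4)})$, where $s=\lceil n/2\rceil$.*

A small price cut does real harm only by drawing buyers from more expensive products. A small increase does real harm only by sending them to cheaper options. We therefore round the expensive half of the category down, starting from the top, and the cheap half up, starting from the bottom. Each step needs a grid about $1/\varepsilon$ times larger than the last, and each chain has at most $s$ steps. This is related to the discounting argument for rounding prices, credited to Nisan (see Chawla et al. [2007]). The proof is in Appendix A2.

## 4 Worst-case performance: Lower bounds

**Theorem 3.** *Fix $n\ge3$ and let $T$ be sufficiently large.*

*(a) If $T^{11/n}\le K\le T$, then $R_n(K,T)\ge K^{1/4}T^{3/4-8/n}$.*

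*(b) If $K\ge T$, then $R_n(K,T)\ge c_nT^{1-1/(s+1)}$ for a constant $c_n>0$.*

*Both bounds hold even if every consumer maximizes utilities that are strictly decreasing in price.*

The construction has two parts. The first is a *clock*: a population on $2J+1$ products with $q^J$ equally good price vectors, in which every other vector loses order $1/q$ per consumer. Each additional pair of products multiplies the number of optima by $q$, without changing the order of this loss.

The second part hides a small improvement at one clock reading. Income effects allow the same consumers to behave independently at different readings, so every reading must be searched. Within a reading, the firm must either try very many good prices or pay for experiments at bad ones.

The same construction shows why these costly experiments matter. Suppose the firm knows that $\mu$ belongs to a family $\mathcal M$. Following Misra et al. [2017], call $p$ *dominated* if its upper profit bound is below the lower profit bound of another vector:

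$$\max_{\mu\in\mathcal M}\pi_\mu(p)<\max_{p'}\min_{\mu\in\mathcal M}\pi_\mu(p').$$

**Theorem 4.** *Fix $n\ge5$, let $T$ be sufficiently large, and let $K\ge T^{9/n}$. There is a finite family $\mathcal M$ on which every policy that avoids dominated prices has worst-case regret at least $T^{1-7/n}$.*

At $K=\lceil T^{9/n}\rceil$, EW-PI has regret $\tilde O(T^{3/4+9/(4n)})$ without being told $\mathcal M$. Both theorems are proved in Appendix A3.

## 5 Conclusion and Future Research

WARP alone reduces the dependence of regret on the price grid from $K^{n/2}$ to $K^{1/4}$, at the cost of raising the exponent of $T$ to $3/4$. In large categories neither exponent can be improved, even under full utility maximization. Obtaining this gain can require posting prices that are already known to be suboptimal.

The results have limits. The upper and lower exponents meet only as $n$ grows, and the hard populations are deliberately extreme. The logarithmic factors grow exponentially with $n$. A direct implementation of EW-PI also keeps $K^n$ weights, so we make no claim about speed. The exact exponent for each $n$ remains open, as does the optimality of $T^{4/5}$ under Lipschitz demand.

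## Appendix A1: Theoretical performance of the EW-PI algorithm

Fix the sequence of consumers. Set $\varepsilon=(CKS\log(KT)/T)^{1/4}$ for a sufficiently large $C=C(n)$. If $\varepsilon>1$, the theorem is trivial. Otherwise the probability of a test is at most $2^{n-1}M/V=\varepsilon$. Conditionally on the past,

$$\mathbb E\,\hat x_t(e)=x_t(e)\mathbf 1\{e\in\mathcal A_t\},\qquad |\hat x_t(e)|\le V,\qquad \mathbb E\,\hat x_t(e)^2\le2^{n-1}V. \tag{1}$$

We use the inequality of Freedman [1975]. If a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $\sigma^2$, then its absolute value ever reaches $\lambda$ with probability at most $2\exp(-\lambda^2/(2\sigma^2+2b\lambda))$.

**Lemma 2.** *With probability at least $1-1/T$, every $p$ satisfies*

$$\sum_t\big(r_t(p)-r_t^-(p)\big)\le n^2hS\,(2\varepsilon T+1).$$

*Proof.* Consider the event that, for all $e$ and $t$,

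$$\Big|\sum_{\tau\le t}\big(\hat x_\tau(e)-x_\tau(e)\mathbf 1\{e\in\mathcal A_\tau\}\big)\Big|\le\varepsilon T/2 .$$

By (1), this fails for a given cell with probability at most $2\exp(-\varepsilon^2T/(2^{n+3}V))$. There are at most $nK(4K)^{n-1}$ cells, and $V=O(KS/\varepsilon^2)$. The event therefore has probability at least $1-1/T$ when $C$ is large. Assume that it holds.

A cell whose estimate reaches $\varepsilon T$ contains at least $\varepsilon T/2$ consumers. By sparsity there are at most $2nKS/\varepsilon$ such cells. The roots and the children of these cells number at most $nK+4n^2KS/\varepsilon\le M$. The cap thus never prevents a split.

For any cell $f$, consider the rounds that begin with $f$ active and not yet split. Before the last of them, its estimate is below $\varepsilon T$. Hence at most $\frac32\varepsilon T+1$ consumers fall in $f$ during these rounds.

Whenever a cell $e$ is inactive, its deepest active ancestor has not been split, and that ancestor contains $e$. So at most $nh(2\varepsilon T+1)$ consumers fall in $e$ while it is inactive. Sum over $e\in\mathcal C(p)$. ∎

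**Proof of Theorem 1.** At most one estimate is nonzero in a round. By (1), $|\eta\hat r_t(p)|\le1$, the conditional mean of $\hat r_t(p)$ is $r_t^-(p)$, and its conditional second moment is at most $nS2^{n-1}V$. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to the sum of the unnormalized weights gives

$$\sum_t\hat r_t(p)-\sum_t\langle w_t,\hat r_t\rangle\le\frac{n\log K}{\eta}+\eta\sum_t\langle w_t,\hat r_t^2\rangle .$$

Taking expectations,

$$\mathbb E\sum_t\big(r_t^-(p)-\langle w_t,r_t^-\rangle\big)\le\frac{nV\log K}{\varepsilon}+nS2^{n-1}\varepsilon T=\tilde O(\varepsilon T).$$

The conditional expected profit in round $t$ is at least $(1-\varepsilon)\langle w_t,r_t\rangle\ge\langle w_t,r_t^-\rangle-\varepsilon$. Together with Lemma 2, this gives regret $\tilde O(\varepsilon T)=\tilde O(K^{1/4}T^{3/4})$. For i.i.d. consumers, condition on the sequence. ∎

## Appendix A2: Learning a smaller grid

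For an option $i$, its price $y$, and a product $j\ne i$, let

$$F_{iyj}(u)=\Pr\big(\theta(i,y)\text{ exists and }\theta_j(i,y)\le u\big).$$

By Lemma 1, this is the probability that $i$ is chosen when $p_i=y$, $p_j=u$, and all other prices equal $1$. It can therefore be sampled.

Say that $G\subseteq\mathcal P$ *resolves* a nondecreasing function $F:\mathcal P\to[0,1]$ if two conditions hold. First, $G$ contains both ends of $\mathcal P$. Second, any consecutive points $u<u'$ of $G$ are either adjacent in $\mathcal P$ or satisfy $F(u')-F(u)\le3\varepsilon$. Rounding a price up or down to $G$ then changes $F$ by at most $3\varepsilon$. Supersets of $G$ also resolve $F$.

Such a set is found by bisection. Estimate $F$ at each endpoint from $O(\varepsilon^{-2}\log T)$ new consumers. Bisect an interval with nonadjacent endpoints whenever its estimated increment exceeds $2\varepsilon$.

By Hoeffding's inequality, all estimates made during the horizon are within $\varepsilon/2$ with probability at least $1-1/T$. On this event, every bisected interval has true increment above $\varepsilon$, so at most $1/\varepsilon$ intervals are bisected at each depth. The procedure then resolves $F$ with $O(\varepsilon^{-1}\log K)$ points and $\tilde O(\varepsilon^{-3})$ consumers. We stop it at this budget in any case.

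Let $G_1$ resolve the identity function and all the functions $F_{00j}$. Let $G_{r+1}\supseteq G_r$ also resolve every $F_{iyj}$ with $i\ge1$ and $y\in G_r$. Then $|G_s|=\tilde O(\varepsilon^{-s})$, and building $G_s$ takes $\tilde O(\varepsilon^{-s-2})$ consumers.

**Lemma 3.** *If these sets resolve the stated functions, some vector in $G_s^n$ is within $3n(n+1)\varepsilon$ of the optimal profit.*

*Proof.* Take an optimal vector and relabel the products so that $p_1\ge\dots\ge p_n$. Each price will be moved once, by at most $3\varepsilon$.

For $j=1,\dots,s$ in turn, round $p_j$ down to $p_j'\in G_j$. By Lemma 1(b), consumers either keep their choice or switch to $j$. Those who keep it, or who come from option $0$ or a product $i>j$, pay at most $3\varepsilon$ less. A product $i<j$ already has a price $y\in G_{j-1}$. Anyone who leaves it has $\theta_j(i,y)\in(p'_j,p_j]$, which has probability at most $3\varepsilon$.

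Then, for $j=n,\dots,s+1$ in turn, round $p_j$ up to $p'_j\in G_{n+1-j}$. Only buyers of $j$ can switch. Those who move to a product $i<j$ pay at most $3\varepsilon$ less. Any other destination $i$ is option $0$ or has a price $y\in G_{n-j}$. Anyone who moves there has $\theta_j(i,y)\in(p_j,p'_j]$, which again has probability at most $3\varepsilon$.

Each of the $n$ steps loses at most $3(n+1)\varepsilon$. ∎

**Proof of Theorem 2.** Build $G_s$ and run EW-PI on it for the remaining rounds. By Lemma 3 and Theorem 1, the regret is

$$\tilde O\big(\varepsilon^{-s-2}+\varepsilon T+\varepsilon^{-s/4}T^{3/4}\big).$$

Take $\varepsilon=T^{-1/(s+4)}$. ∎

## Appendix A3: Populations for the lower bounds

### Problem definition and preliminaries

Notation in this appendix is local. The positive constants $c,C,A,E$ depend only on $n$, and $c,C$ may change from line to line.

Take integers $J\ge1$ and $q\ge2$. Take integers $d,k,\beta$ that are either all zero or satisfy $1\le k\le d$ and $\beta\ge1$. Put $m=2^\beta$, and assume that

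$$m\le q,\qquad n\ge2J+2d+1,\qquad K\ge Aq^{J+1}m^2, \tag{2}$$

where $A$ is sufficiently large.

Choose a multiple $\rho$ of $1/K$ between $1/(4J+8)$ and $1/(2J+4)$, and let $W_j=m(2q)^j$. We use the following products. Any others are never bought, and we ignore their prices.

| Product | Base price | Window of positions |
|---|---|---|
| $H_j$, $0\le j\le J$ | $(2J+2-j)\rho$ | $0,\dots,W_j-1$ |
| $X_i,X_i'$, $1\le i\le d$ | $(J+1)\rho$ | $0,\dots,W_J-1$ |
| $L_j$, $1\le j\le J$ | $j\rho$ | $0,\dots,W_j-1$ |

A product at *position* $u$ costs its base price plus a *surcharge* $u/K$. *Base revenue* is revenue without the surcharges. Write $h_j$ and $l_j$ for the positions of $H_j$ and $L_j$. Let $L_0$ denote no purchase, with $l_0=0$. Within the windows, every surcharge is at most

$$\omega=W_J/K\le 2^J/(Aqm). \tag{3}$$

In particular, all these prices belong to $\mathcal P$.

Every consumer will be a finite list of entries (product, threshold). She buys the product in the first entry whose threshold is at least that product's position. If no entry matches, she buys nothing. We delete entries with negative thresholds and lower excessive thresholds to the top of the window. Neither change affects her choices within the windows.

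Such a consumer maximizes strictly decreasing utilities. If her list has length $N$ and product $Y$ is first matched at entry $a$, give it utility $2(N+1-a)-p_Y$. Give an unmatched product utility $-p_Y$, and no purchase utility $0$.

For nondecreasing $\phi$, the rule "buy $Y$ if $u_Y\le\phi(u_{Y'})$, and otherwise $Y'$" is a list within the windows. It is obtained by concatenating $(Y,\phi(y)),(Y',y)$ for $y=0,1,\dots$.

A negative position produces the same choices as position $0$ and no more profit. We may therefore assume that policies use only nonnegative positions. The masses below are normalized only at the end.

### The clock

Let $S_j=2W_{j-1}$, so that $W_j=qS_j$. For each $j=1,\dots,J$, include the following consumers.

- For each $g=0,\dots,q-1$, mass $1$ buys $H_j$ if $h_j<gS_j+h_{j-1}$, and otherwise $H_{j-1}$.
- For each such $g$, mass $1$ buys $L_j$ if $l_j\le gS_j+l_{j-1}$, and otherwise $L_{j-1}$.
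- Mass $q$ buys $H_j$ if $h_j\le l_j$, and otherwise $L_j$.

Call the clock *valid* if $h_0=0$ and there are digits $g_j\in\{0,\dots,q-1\}$ such that

$$h_j=l_j=g_jS_j+h_{j-1}\qquad(1\le j\le J).$$

Its *reading* is $b=h_J$. There are $q^J$ readings, all of them multiples of $m$.

**Lemma 4.** *Within the windows, the base revenue of these consumers is constant on valid states and is lower by at least $\rho$ elsewhere. On valid states, their total surcharge is an $(11qJ/K)$-Lipschitz function of the reading.*

*Proof.* At level $j$, let $N$ be the mass of the first group that buys $H_{j-1}$. Let $N'$ be the mass of the second group that buys $L_j$. Since $h_{j-1},l_{j-1}<S_j$,

$$N\le\lfloor h_j/S_j\rfloor+1,\qquad N'\le q-\lfloor l_j/S_j\rfloor .$$

The first is an equality exactly when $h_{j-1}\le h_j\bmod S_j$. The second is an equality exactly when $l_j\bmod S_j\le l_{j-1}$.

Up to a constant, the base revenue at level $j$ is $\rho(N+N'-q-1)$, less at least $2q\rho$ if $h_j>l_j$. If $h_j>l_j$, it is therefore at most $-\rho$. If $h_j\le l_j$, it is a nonpositive multiple of $\rho$, and it vanishes exactly when

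$$\lfloor h_j/S_j\rfloor=\lfloor l_j/S_j\rfloor\quad\text{and}\quad h_{j-1}\le h_j\bmod S_j\le l_j\bmod S_j\le l_{j-1}.$$

Starting from $l_0=0$, induction shows that all levels vanish exactly when the clock is valid.

On a valid state, the surcharge at level $i$ is $\big(3qh_i-(2g_i+1)g_iS_i\big)/K$. Take two readings $b,b'$ whose highest differing digit is $j$. Then $|b-b'|\ge S_j-W_{j-1}=W_{j-1}$. It follows that $|h_i-h_i'|\le|b-b'|$ for every $i$, with equality for $i\ge j$. Hence $|g_i-g_i'|S_i\le2|b-b'|$. The surcharge at each level thus changes by at most $(3q+8q)|b-b'|/K$. ∎

### Aligning the pairs

Let $\alpha=\rho/(24nm)$ and $\gamma=\rho\alpha$. For each pair $X,X'$, with positions $u,u'$, include the following *alignment* consumers.

- For each $t=0,\dots,m-1$, mass $\alpha$ buys $X$ if $u<h_J+t$, and otherwise $H_J$. Include the corresponding consumers for $X'$.
- For each $t=0,\dots,m$, mass $2\alpha$ uses the concatenation over $y=0,1,\dots$ of the entries $(X,y+t-1),(X',y+m-t-1),(L_J,y)$.

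Over all pairs, their mass is at most $6dm\alpha\le\rho/4$.

For a reading $b$ and $z\in\{0,\dots,m-1\}^d$, define the *safe* vector $p(b,z)$ as follows. The clock is valid with reading $b$. Product $X_i$ is at $b+z_i$, and $X'_i$ is at $b+\bar z_i$, where $\bar z_i=m-1-z_i$.

**Lemma 5.** *Within the windows, the base revenue of the clock and alignment consumers is constant on safe vectors and is lower by at least $\gamma$ elsewhere.*

*Proof.* An invalid clock loses at least $\rho-\rho/4\ge\gamma$. Suppose instead that the clock is valid with reading $b$. For one pair, put $x=u-b$ and $x'=u'-b$. Up to a constant, its base revenue is $\gamma$ times

$$\#\{0\le t<m:t\le x\}+\#\{0\le t<m:t\le x'\}-2\,\#\{0\le t\le m:m-x'\le t\le x\}.$$

If $x<0$ or $x'<0$, this integer is at most $m$. Otherwise, capping $x$ and $x'$ at $m$ does not change it, and after capping it is at most $m+1-|x+x'-(m-1)|$. It equals $m+1$ exactly when $x,x'\ge0$ and $x+x'=m-1$. ∎

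### Hiding an improvement

Divide $\{0,\dots,W_J-1\}$ into blocks $\{b,\dots,b+m-1\}$, where $b$ is a multiple of $m$. A *local type* consists of thresholds $(t_i,t_i')\in\{0,\dots,m\}^2$ for each pair, and a final product $F\in\{H_J,L_J\}$. Its list for block $b$ is

$$(X_1,b+t_1-1),\ (X_1',b+t'_1-1),\ \dots,\ (X'_d,b+t'_d-1),\ (F,b+m-1).$$

This is followed, in a fixed order, by $(Y,b+m-1)$ for each of the $2d+2$ products $Y\in\{H_J,L_J,X_1,\dots,X'_d\}$. A *core* consumer has one local type for each block, and she concatenates their lists in increasing order of blocks.

At a given price vector, the *current block* is the lowest block that contains the position of one of these $2d+2$ products. If there is none, no core consumer buys. Otherwise, no earlier list has a match and the current list has one. Her choice then depends only on her local type in the current block.

We may therefore assign to each block any nonnegative measure on local types, provided that the total masses agree, and couple the blocks independently. Demand is linear in the measure of the current block. We extend it linearly to signed measures.

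Let $x_i,x'_i$ be the positions of pair $i$ minus the start of the current block. The thresholds $(t_i,t'_i)$ give one of three *responses*: buy $X_i$, buy $X'_i$, or pass. They pass exactly when $t_i\le x_i$ and $t'_i\le x'_i$. The consumer buys at the first pair that she does not pass. If she passes all pairs, her choice depends only on $F$ and the prices.

For a product measure this gives the following rule.

> **(P)** Purchases at pair $i$ equal the buying mass of factor $i$, times the passing masses of the earlier factors, times the total masses of the later factors, including the factor for $F$. Purchases after the last pair contain every passing mass as a factor.

In particular, a product measure generates no demand if one of its factors gives mass zero to all three responses.

For $y\in\{0,\dots,m-1\}$ and $\bar y=m-1-y$, define measures on the thresholds of one pair:

$$G(y)=\delta_{(y+1,0)}+\delta_{(0,\bar y+1)}+\sum_{e,e'\in\{0,1\}}\delta_{(y+e,\bar y+e')},\qquad Q(y)=\sum_{e,e'\in\{0,1\}}(-1)^{e+e'}\delta_{(y+e,\bar y+e')}.$$

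Then $|Q(y)|\le G(y)$, and the passing mass of $Q(y)$ is $\mathbf 1\{(x,x')=(y,\bar y)\}$.

The measure $G(y)$ has total mass $6$. When $x+x'=m-1$, its passing mass is exactly $1$. The passing atom is $(y+1,0)$ if $x>y$, is $(y,\bar y)$ if $x=y$, and is $(0,\bar y+1)$ if $x<y$.

Let $y^{(a)}$ keep the $a$ leading bits of the $\beta$-bit number $y$ and set the others to zero. Put

$$\Delta_0(y)=G(0),\qquad \Delta_a(y)=G(y^{(a)})-G(y^{(a-1)})\quad(1\le a\le\beta),$$

so that $\sum_a\Delta_a(y)=G(y)$. In what follows, $\mathbf a$ ranges over $\{0,\dots,\beta\}^d$, $|\mathbf a|=\sum_i a_i$, and $\varphi=\delta_{H_J}+\delta_{L_J}$. Define

$$\Lambda=2^d\sum_{|\mathbf a|\le k\beta}\ \sum_{y:\ y_i=y_i^{(a_i)}\ \forall i}\ \Big(\bigotimes_iG(y_i)\Big)\otimes\varphi,$$

$$\sigma_z=\underbrace{\sum_{|\mathbf a|>k\beta}\Big(\bigotimes_i\Delta_{a_i}(z_i)\Big)\otimes\varphi}_{\nu_z}\ +\ \underbrace{\Big(\bigotimes_iQ(z_i)\Big)\otimes(\delta_{H_J}-\delta_{L_J})}_{\tau_z}.$$

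When $d=0$, this means $\Lambda=\varphi$ and $\sigma_z=\delta_{H_J}-\delta_{L_J}$. Write $D=(\beta+1)^d$. The mass of $\Lambda$ is at most $2\cdot12^dDm^k$, and the total variation of $\sigma_z$ is at most $CD$.

**Lemma 6.**

*(a) The measure $\Lambda+\sigma_z$ is nonnegative and has the same mass as $\Lambda$.*

*(b) At a safe vector $p(b,z')$, the measure $\sigma_z$ generates no demand unless $z'=z$. In that case it moves one unit of demand from $L_J$ to $H_J$.*

*(c) At any price vector, $\sigma_z$ generates nonzero demand for at most a fraction $CDm^{-k}$ of all $z$.*

*Proof.* (a) Every term of $\sigma_z$ has a factor of total mass zero. By telescoping,

$$\sigma_z=\Big[\Big(\bigotimes_iG(z_i)\Big)\otimes\varphi+\tau_z\Big]-\sum_{|\mathbf a|\le k\beta}\Big(\bigotimes_i\Delta_{a_i}(z_i)\Big)\otimes\varphi .$$

The bracket is nonnegative because $|Q|\le G$. Expanding the last sum gives signed terms $\big(\bigotimes_iG(z_i^{(a'_i)})\big)\otimes\varphi$ with $|\mathbf a'|\le k\beta$. Each $\mathbf a'$ occurs at most $2^d$ times, so the sum is at most $\Lambda$.

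(b) In each term of $\nu_z$ we have $|\mathbf a|>\beta$, so there are two indices $i<i'$ with $a_i,a_{i'}\ge1$. At a safe vector, both of these factors have zero total mass and zero passing mass. By (P), factor $i'$ cancels all purchases up to pair $i$, and factor $i$ cancels all later ones.

The last factor of $\tau_z$ has zero total mass, so $\tau_z$ generates no purchases at the pairs. The product of its passing masses is $\mathbf 1\{z'=z\}$.

(c) At fixed prices, the responses of $G(y)$ depend on $y$ only through the comparisons $y\le x$, $y+1\le x$, $\bar y\le x'$ and $\bar y+1\le x'$. They therefore change at most four times as $y$ increases.

For $a\ge1$, the numbers $y$, $y^{(a)}$ and $y^{(a-1)}$ lie in one dyadic interval of relative length $2^{1-a}$. For uniform $y$, the factor $\Delta_a(y)$ thus has a nonzero response mass with probability at most $2^{3-a}$. This bound is trivial for $a=0$.

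The coordinates of a uniform $z$ are independent. Each of the at most $D$ terms of $\nu_z$ therefore generates demand with probability at most $8^d2^{-|\mathbf a|}\le8^dm^{-k}$. Finally, $\tau_z$ generates demand for at most one $z$, and $m^{-d}\le m^{-k}$. ∎

Set $\xi=\gamma/(16\cdot12^dDm^k)$. In the *reference population* $\mu_0$, every block carries the measure $\xi\Lambda$. For a reading $b$, the population $\mu_{b,z}$ differs only in that block $b$ carries $\xi(\Lambda+\sigma_z)$. In every case the core has mass at most $\gamma/8$.

### Equalizing profits

It remains to cancel the surcharges. Consider $\mu_0$ at the safe vector $p(b,z)$.

Each factor $G$ has passing mass $1$ and total mass $6$. By (P), the mass of core consumers buying from each pair is constant, as are the masses buying $H_J$ and $L_J$. The core's base revenue is therefore constant on safe vectors.

Every core or alignment consumer buys at position $b$, $b+z_i$ or $b+\bar z_i$ for some $i$. The masses that buy $X_i$ and $X'_i$ depend only on $z_i$, and the two groups together have mass at most $1$. By Lemma 4, the total surcharge of all consumers defined so far has the form

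$$f_{H_J}(b)+\sum_if_{X_i}(b+z_i).$$

Here $f_{H_J}$ is $(Cq/K)$-Lipschitz on the readings, and $f_{X_i}$ is $m$-periodic with values in $[0,m/K]$.

Extend $f_{H_J}$ to its window by linear interpolation, keeping it constant after the last reading. Set $f_Y=0$ for the other products in the table. Since $m\le q$, every $f_Y$ is $(Cq/K)$-Lipschitz and takes values in $[0,Cq\omega]$.

For each product $Y$ in the table, add consumers with one-entry lists whose total demand at position $u$ of the window is

$$\frac{Eq-f_Y(u)}{p_Y(u)}.$$

This is possible when $E$ is large, because the expression is then at least $q$ and is nonincreasing. Indeed, monotonicity is equivalent to $p_Y(u)\big(f_Y(u)-f_Y(u+1)\big)\le\big(Eq-f_Y(u)\big)/K$. These consumers pay a total of $Eq-f_Y(u)$ inside the window and nothing above it.

Finally, add mass $q$ of consumers who never buy, and divide all masses by their total $Z=\Theta(q)$. The added consumers are the same in every population. Put

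$$\Gamma=\frac{\gamma}{2Z},\qquad \zeta=\frac{2\rho\xi}{Z}\ge\frac{c}{qm^{k+1}D},$$

and note that $\zeta/\Gamma\le1/(Dm^k)$.

**Lemma 7.** *There is a number $\pi^*$ such that the following holds in $\mu_0$ and in every $\mu_{b,z}$. Unsafe vectors earn at most $\pi^*-\Gamma$. Safe vectors earn exactly $\pi^*$, except that $p(b,z)$ earns $\pi^*+\zeta$ in $\mu_{b,z}$.*

*Proof.* We work before normalization. On safe vectors in $\mu_0$, the terms $-f_Y$ cancel the surcharges exactly, so profit is constant. Lemma 6(b) then gives the claim for safe vectors in $\mu_{b,z}$, because $H_J$ costs $2\rho$ more than $L_J$ there.

An unsafe vector within the windows loses at least $\gamma$ by Lemma 5. It recovers at most $\gamma/8$ from the core and at most $Cq\omega$ from surcharges. By (3), $Cq\omega\le\gamma/8$ when $A$ is large.

If some product is priced above its window, its one-entry consumers pay nothing. The clock, alignment and core consumers together pay at most $Cq$. The loss is then at least $Eq-Cq\ge\gamma$ when $E$ is large. ∎

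### Bounds on regret

**Lemma 8.** *Assume (2). A policy has regret at least $cT/(qm^{k+1}D)$ on one of these populations in each of the following cases:*

*(i) $d=2k$ and $T\le c\,q^{J+2}m^{4k+2}$;*

*(ii) the policy posts only safe vectors, and $T\le c\,q^{J+2}m^{2k+2+d}$.*

*Proof.* In every population, no purchase and each product inside its window are chosen with probability at least $c$. The other products are never chosen. At any price vector, the choice probabilities under $\mu_0$ and $\mu_{b,z}$ differ by at most $CD\xi/Z\le C/(qm^{k+1})$. Bounding Kullback–Leibler divergence by chi-square divergence, one round contributes at most $C(qm^{k+1})^{-2}$. It contributes nothing when the demands agree.

Let $U$ be the expected number of unsafe rounds under $\mu_0$. If $U\ge\zeta T/\Gamma$, the regret under $\mu_0$ is at least $\zeta T$, and we are done. So assume that $U\le T/(Dm^k)$.

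A price vector has at most one current block. By Lemma 6, a safe vector distinguishes $\mu_0$ from a fraction $q^{-J}m^{-d}$ of the populations $\mu_{b,z}$. Any other vector distinguishes it from a fraction at most $CDq^{-J}m^{-k}$.

Let $P_0$ and $P_{b,z}$ be the laws of the whole history. The chain rule gives

$$\operatorname*{avg}_{b,z}\ \mathrm{KL}(P_0\|P_{b,z})\le\frac{C}{q^{J+2}m^{2k+2}}\Big(\frac{T}{m^d}+\frac{DU}{m^k}\Big).$$

In case (i), the last factor is at most $2Tm^{-2k}$. In case (ii), $U=0$. In both cases the right side is at most $1/8$ when $c$ is small.

Let $N_{b,z}$ count the rounds in which $p(b,z)$ is posted. Pinsker's and Jensen's inequalities give

$$\operatorname*{avg}_{b,z}\ \mathbb E_{b,z}N_{b,z}\le\frac{T}{q^Jm^d}+\frac T4\le\frac{3T}4 .$$

By Lemma 7, every other vector loses at least $\zeta$ in $\mu_{b,z}$. Some $\mu_{b,z}$ therefore has regret at least $\zeta T/4$. ∎

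**Proof of Theorem 3.** (a) Let $q=m$ be the power of two in $[T^{2/n},2T^{2/n})$. For large $T$, $m$ exceeds both $A$ and $1/c$.

Let $J$ be the largest integer with $m^{J+4}\le K$. Then $J\ge1$, because $K\ge T^{11/n}$. Let $k$ be the least integer with $m^{J+4k+3}\ge T$. Then $k\ge1$, because $K\le T$. Set $d=2k$.

By the minimality of $k$, we have $m^{J+4k-1}<T\le m^{n/2}$, and hence $2J+4k+1\le n$. So (2) and case (i) of Lemma 8 hold. Since $K<m^{J+5}$, we also have $m^{4k}<m^6T/K$. The regret is therefore at least

$$\frac{cT}{m^{k+2}D}\ge\frac{cK^{1/4}T^{3/4}}{m^{7/2}D}\ge K^{1/4}T^{3/4-8/n}$$

for large $T$.

(b) Take $d=k=\beta=0$, $J=s-1$ and $q=\lceil(T/c)^{1/(J+2)}\rceil$. For large $T$, condition (2) holds because $K\ge T$. Case (i) of Lemma 8 gives regret at least $cT/q$, which is of order $T^{1-1/(s+1)}$. ∎

**Proof of Theorem 4.** Take $q=m$ as in part (a) above, with $J=k=1$ and $d=\lfloor(n-3)/2\rfloor$. For large $T$, condition (2) holds and $T\le m^{n/2}\le cm^{7+d}$.

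Let $\mathcal M$ consist of $\mu_0$ and all the $\mu_{b,z}$. By Lemma 7, a vector is dominated whenever it is unsafe after its negative positions are raised to zero. A policy that avoids dominated prices therefore falls under case (ii) of Lemma 8. Its regret is at least $cT/(m^3D)\ge T^{1-7/n}$ for large $T$. ∎
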